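\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Uniqueness, an existence criterion and convergence of penalization for concave time-inconsistent stopping of reversible diffusions}
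\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider stationary stopping problems with objective $\E_x[e^{-r\tau}F(X_\tau)]+G(\E_x[e^{-r\tau}h(X_\tau)],x)$. Here $X$ is a reversible nondegenerate diffusion in a bounded domain of any dimension, the data are smooth, and $e^{-rt}h(X_t)$ has strictly positive drift. We show that if $G(y,z)$ is concave in $y$, then the extended HJB variational inequality and the penalized PDE problem of Luo and Yu are monotone systems. For $G_{yy}<0$ this has three consequences. There is at most one pure weak equilibrium with continuous payoffs. The penalized solutions, with fractional intensities allowed at ties, exist, are unique and converge in $H^1$ at the optimal rate $K^{-1/4}$, with no hypothesis on these solutions or on the free boundary. The variational inequality is solvable if and only if an explicit integral of the penalized solution tends to zero. Its solution then satisfies the first-order equilibrium condition along a sequence of delays, and in the usual sense if the state is one-dimensional or the free boundary is smooth. Uniqueness fails, for suitable data, for every non-concave $G=G(y)$.

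\vskip 10pt\noindent
{\bf Mathematics Subject Classification:} 60G40, 35R35, 49J40, 91A15
\vskip 10pt\noindent
{\bf Keywords:} time-inconsistent stopping, pure-strategy weak equilibrium, extended HJB variational inequality, penalization, monotonicity, uniqueness
\end{abstract}

\section{Introduction}

The value function of a classical optimal stopping problem solves an obstacle problem, and the usual way to construct or compute it is to replace the constraint by a penalty $K(\cdot)^+$; see \cite{Fri82} and \cite{FV02}. The comparison principle supports the whole procedure. It makes the solution unique and forces the penalized solutions to converge.

When the objective depends on the initial state or is nonlinear in an expectation, one looks instead for an equilibrium between successive selves. The obstacle problem becomes the extended HJB variational inequality of \cite{BKM21}, a coupled system for which no comparison principle is available. Equilibrium concepts for stopping were developed in \cite{HN18}, \cite{CL18} and \cite{BWZ23}, among others. Pure weak equilibria may fail to exist (\cite{CL20}, \cite{TWZ21}), which has led to randomized strategies (\cite{CL20}, \cite{BCL24}). Equilibria may also fail to be unique (\cite{CL20}). In several dimensions, \cite{WZ26} recently constructed pure weak equilibria on a finite horizon, for nonnegative rewards and discount functions with decreasing impatience. Their construction rests on an ordering of stopping regions supplied by that property. For state-dependent or nonlinear objectives in several dimensions, we know of no general uniqueness theorem and no criterion that decides whether a pure equilibrium exists.

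\cite{LY26} proposed to approach the existence question by penalization. For a one-dimensional state they introduced a penalized {\bf PDE problem} and a penalized {\bf control problem}, and observed that the two differ when the objective has a nonlinear term $G$. Their convergence theorems assume properties of the penalized solutions themselves: existence, some form of convergence or compactness, and derivative bounds uniform in $K$. In the related work of \cite{DZ25} on mean-variance stopping, the passage to the limit is formal.

In this paper we show that the penalized PDE problem has a structure that replaces the comparison principle. We work with the stationary objective \eqref{obj} under Assumption \ref{ass}: smooth data, a reversible nondegenerate diffusion in a bounded domain of $\R^d$, and a positive drift for the quantity whose expectation enters $G$. The results are as follows.

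First, the term that couples the equations of the extended HJB system is a monotone operator when $G$ is concave in the expectation. Its increments are integrals of Bregman divergences of $G$ against nonnegative measures (Lemma \ref{lem_mono}). The dependence of $G$ on the initial state can be arbitrary, and no smallness is required.

Second, if $G_{yy}<0$, the penalized PDE problem has a unique solution for every $K$, provided that the intensity may be fractional at ties. The whole family converges in $H^1$ at the rate $K^{-1/4}$ to the unique relaxed solution $(V,g)$ of the variational inequality. Moreover, $V\in W^2_p$ for all $p<\infty$ and $g$ is Lipschitz (Theorem \ref{thm_conv}). All the hypotheses concern the data.

Third, again for $G_{yy}<0$, there is at most one pure weak equilibrium with continuous payoffs, whatever the shape of its continuation region. The variational inequality has a solution exactly when a single integral $\Lambda_K$ of the penalized solution tends to zero (Theorem \ref{thm_main}). For $d=1$ this is equivalent to the existence of a pure weak equilibrium. For $d\ge2$ we prove the equivalence when the first-order condition is required along a sequence of delays. We obtain the usual condition under a mild regularity assumption on the limit.

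Finally, for $G_{yy}\le0$, which includes purely state-dependent rewards, solutions in feedback form are unique. When one exists, it can be recovered from a slightly tilted penalization or from a linear program (Section \ref{sec_ext}). Examples show that concavity is the exact condition for such uniqueness among functions $G=G(y)$, and that the rate is optimal. They also show that the discrepancy found by Luo and Yu can survive the limit: the PDE problem converges to the equilibrium while the control problem cannot.

The closest method is that of \cite{Ber18} for mean field games of optimal stopping, which builds on \cite{LL07}. We take from there the notion of a relaxed (there called mixed) solution, the fractional intensity with its fixed point argument, and the device of testing each equation against the other unknown. Reversibility is what connects the two problems, because it lets the auxiliary function play the role of a population density. The resulting coupling is quadratic in the gradient of that density. Its monotonicity, the estimates and the link with pure equilibria are the new ingredients. The results do not cover finite horizons, non-exponential discounting, or the variance-averse criterion, for which $G$ is convex.

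Section \ref{sec_model} formulates the problems. Section \ref{sec_conv} proves the main theorems. Section \ref{sec_ext} treats non-strict concavity, and Section \ref{sec_ex} contains the examples.

\section{Problem Formulation and the Penalized Problem}\label{sec_model}

\subsection{The time-inconsistent stopping problem}

Let $D\subset\R^d$ be a bounded domain with smooth boundary. The state solves $dX_t=\mu(X_t)dt+\sigma(X_t)dB_t$ for a $d$-dimensional Brownian motion $B$. Put $a=\sigma\sigma^\top$, let $\A_0$ be the generator of $X$, and set $\A=\A_0-r$ for a discount rate $r\ge0$. For an open set $W$, let $\tau^W=\inf\{t\ge0:X_t\notin W\}$. The self at $x$ evaluates a stopping time $\tau\le\tau^D$ by
\begin{equation}\label{obj}
J(x;\tau)=\E_x[e^{-r\tau}F(X_\tau)]+G\big(\E_x[e^{-r\tau}h(X_\tau)],x\big).
\end{equation}
The arguments of $G$ are denoted by $(y,z)$. The following assumption is in force throughout.

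\begin{assumption}\label{ass}
(1) $\mu$ and $\sigma$ are smooth and bounded together with their derivatives, $a$ is uniformly elliptic, $F,h\in C^\infty(\bar D)$, and $G\in C^\infty(\R\times\bar D)$.\\
(2) $X$ is reversible: $\A_0\varphi=\frac1{2\rho}\operatorname{div}(\rho a\nabla\varphi)$ on $\bar D$ for a smooth function $\rho>0$.\\
(3) $k:=\A h>0$ on $\bar D$.
\end{assumption}

\begin{remark}
Condition (2) always holds for $d=1$. It also holds for the log-prices of a multi-asset Black--Scholes model, with $\rho(x)=\exp(2a^{-1}\mu\cdot x)$. The case $k<0$ reduces to (3) on replacing $h$ by $-h$ and $G(y,z)$ by $G(-y,z)$. By Dynkin's formula, both expectations may contain running rewards. In particular, \eqref{obj} includes convex costs of the expected duration $\E_x\tau$. It also includes the variance criterion for a strict submartingale ($r=0$, $F=h^2$, $G=-y^2$), and options whose strike $S(x)$ depends on the current state ($r>0$, $h=-1$, $G=S(z)y$).
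\end{remark}

We write
\[
\psi(x)=F(x)+G(h(x),x),\qquad \phi(x)=G_y(h(x),x),\qquad b=\A F+\phi k,
\]
and $(G\diamond g)(x)=G(g(x),x)$. Thus $\psi$ is the reward for stopping at once, and $b$ is the marginal gain from a short delay. For an open set $W\subset D$ define
\[
f_W(x)=\E_x[e^{-r\tau^W}F(X_{\tau^W})],\qquad g_W(x)=\E_x[e^{-r\tau^W}h(X_{\tau^W})].
\]
As in \cite{CL20}, we call $W$ \emph{admissible} if $f_W$ and $g_W$ are continuous on $\bar D$. Following \cite{BWZ23} and \cite{WZ26}, the delayed rule is $\tau^W_t=\inf\{s\ge t:X_s\notin W\}\wedge\tau^D$.

\begin{definition}\label{def_eq}
An admissible $W$ is a (pure weak) \emph{equilibrium} if
\begin{align}
&J(x;\tau^W)\ge\psi(x),&&x\in W,\label{E1}\\
&\limsup_{t\downarrow0}\frac{J(x;\tau^W_t)-\psi(x)}{t}\le0,&&x\in D\setminus W.\label{E2}
\end{align}
It is an \emph{equilibrium in the wide sense} if \eqref{E1} holds and \eqref{E2} holds with $\liminf$ in place of $\limsup$.
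\end{definition}

Every equilibrium is an equilibrium in the wide sense. Our uniqueness and nonexistence results hold in the larger class.

\subsection{The extended HJB variational inequality}

Let $d\pi=\rho\,dx$, $\HH=H^1_0(D)\cap L^\infty(D)$, and
\[
\cE(\varphi,\chi)=\int_D\Big(\frac12a\nabla\varphi\cdot\nabla\chi+r\varphi\chi\Big)d\pi .
\]
The bracket $\ip{\cdot}{\cdot}$ extends the inner product of $L^2(\pi)$. By reversibility, $\ip{\A\varphi}{\chi}=-\cE(\varphi,\chi)$ for $\varphi\in H^1(D)$ and $\chi\in H^1_0(D)$. Elements of $L^1+H^{-1}$ act on $\HH$. Such an element is nonnegative as a distribution exactly when it is nonnegative on the nonnegative functions in $\HH$. The letters $C$ and $c$ denote positive constants that do not depend on $K$.

The coupling term of the extended HJB system is $\N(g)=\A(G\diamond g)-G_y(g,\cdot)\A g$. The second derivatives of $g$ cancel, so for $g\in H^1\cap L^\infty$ we define it as the integrable function
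\begin{equation}\label{N}
\N(g)=\tfrac12G_{yy}\,a\nabla g\cdot\nabla g+a\nabla_zG_y\cdot\nabla g+\A_0^zG-r(G-gG_y).
\end{equation}
Here $\A_0^z$ acts on the variable $z$, and $G$ and its derivatives are evaluated at $(g(x),x)$. The chain rule and one integration by parts give
\begin{equation}\label{Nweak}
\ip{\N(g)}{\varphi}=-\cE(G\diamond g,\varphi)+\cE\big(g,G_y(g,\cdot)\varphi\big),\qquad\varphi\in\HH.
\end{equation}
To a pair $(V,g)$ we attach
\begin{equation}\label{uvm}
u=V-\psi,\qquad v=g-h,\qquad m=\A g=k+\A v,\qquad \zeta=\N(g)-\A V.
\end{equation}
Indices on $(V,g)$ carry over to these four objects. The pair has \emph{finite energy} if $u,v\in\HH$.

\begin{definition}\label{def_sol}
A \emph{solution} of the extended HJB variational inequality consists of an open set $W\subset D$ and a finite-energy pair $(V,g)$, continuous on $\bar D$, such that
\begin{equation}\label{vi}
\begin{aligned}
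&\A V-\N(g)\le0,\quad V\ge\psi&&\text{in }D,\\
&\A V-\N(g)=0,\quad \A g=0&&\text{in }W,\\
&V=\psi,\quad g=h&&\text{on }\bar D\setminus W.
\end{aligned}
\end{equation}
It is in \emph{feedback form} if $W=\{V>\psi\}$. A \emph{relaxed solution} is a finite-energy pair with
\begin{equation}\label{relaxed}
u,v,m,\zeta\ge0,\qquad\ip{\zeta}{u}=\ip{\zeta}{v}=\ip{m}{u}=0.
\end{equation}
\end{definition}

The feedback form is the stationary version of the system in \cite{LY26}. The general form also lets an indifferent self continue. Relaxed solutions serve here as an analytic tool. Define the first-order operator
\[
Tv=\A(\phi v)-\phi\A v=a\nabla\phi\cdot\nabla v+(\A_0\phi)v.
\]

\begin{lemma}\label{lem_pure}
Let $W$ be admissible, and put $f=f_W$, $g=g_W$, $V=f+G\diamond g$ and $\ell=f-F+\phi v$. Then $(V,g)$ has finite energy, $u,v,\ell\in H^1_0(W)$, $v\ge0$, $W=\{v>0\}$, $m\ge0$, and
\begin{equation}\label{zeta}
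\zeta=-\A f-\phi m=-\A\ell+Tv-b\in H^{-1}.
\end{equation}
Both $m$ and $\zeta$ vanish on $H^1_0(W)$. Every solution of \eqref{vi} arises in this way, and is a relaxed solution with $\ip{m}{v}=0$.
\end{lemma}

\begin{proof}
For $q\in C^\infty(\bar D)$ let $R_Wq(x)=\E_x\int_0^{\tau^W}e^{-rt}q(X_t)dt$. This is the solution in $H^1_0(W)$ of $-\A R_Wq=q$, extended by zero. If $q\ge0$, then $q+\A R_Wq\ge0$ in $D$. For smooth $W$ these facts follow from It\^o's formula and Green's formula. The general case follows by exhausting $W$ with smooth open sets and taking weak limits in $H^1_0$.

By Dynkin's formula, $v=R_Wk$ and $f-F=R_W(\A F)$. Hence $v\ge0$, $W=\{v>0\}$, $m\ge0$ and $|f-F|\le Cv$. Any function in $H^1(D)$ whose modulus is bounded by a multiple of $v$ belongs to $H^1_0(W)$. This applies to $u$, to $\ell$, and to $(G_y(g,\cdot)-\phi)\varphi$ for $\varphi\in\HH$. Since $\A f$ and $m$ vanish on $H^1_0(W)$, formula \eqref{Nweak} yields
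\[
\ip{\zeta}{\varphi}=-\ip{\A f}{\varphi}-\ip{m}{G_y(g,\cdot)\varphi}=-\ip{\A f+\phi m}{\varphi}.
\]
So $\zeta$ also vanishes on $H^1_0(W)$. The second expression in \eqref{zeta} follows from the definitions of $\ell$, $T$ and $b$.

If $(V,g,W)$ solves \eqref{vi}, then $g$ and $V-G\diamond g$ are continuous, are annihilated by $\A$ in $W$, and equal $h$ and $F$ outside $W$. They therefore coincide with $g_W$ and $f_W$. The last assertion follows from the earlier ones.
\end{proof}

The next result needs no smoothness of $\partial W$ and no concavity.

\begin{proposition}\label{prop_nec}
If $W$ is an equilibrium in the wide sense, then $(J(\cdot;\tau^W),g_W,W)$ solves \eqref{vi}.
\end{proposition}

\begin{proof}
By Lemma \ref{lem_pure} and \eqref{E1}, only $\zeta\ge0$ remains to be proved. Let $P_t\varphi(x)=\E_x[e^{-r(t\wedge\tau^D)}\varphi(X_{t\wedge\tau^D})]$. The Markov property gives
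\begin{equation}\label{delay}
J(x;\tau^W_t)=P_tf(x)+G(P_tg(x),x).
\end{equation}
Fix $\eta>0$ and a ball $\BB\subset D$ on which $\phi$ oscillates by at most $\eta$. Put $\theta=\inf_\BB\phi-\eta$ and $\Theta=f+\theta g$, so that $\eta\le\phi-\theta\le2\eta$ on $\BB$.

Let $x\in\BB\setminus W$. Since $g\ge h$ and $k>0$, we have $P_tg(x)\ge P_th(x)\ge h(x)=g(x)$. Also $P_tg(x)\to g(x)$. Hence, for small $t$,
\[
J(x;\tau_t^W)-\psi(x)=(P_tf-f)(x)+(\phi(x)+o(1))(P_tg-g)(x)\ge(P_t\Theta-\Theta)(x).
\]
Suppose that a smooth function $\chi$ touches $\Theta$ from below at $x$. The process leaves a neighborhood of $x$ before time $t$ with probability $o(t)$, so
\[
\A\chi(x)\le\liminf_{t\downarrow0}t^{-1}(P_t\Theta-\Theta)(x)\le0.
\]
In $W$ we have $\A\Theta=0$ classically. Thus $\Theta$ is a continuous viscosity solution of $\A\Theta\le0$ in $\BB$. For linear elliptic operators with smooth coefficients, this implies $\A\Theta\le0$ as a distribution \citep{Ish95}. By \eqref{zeta},
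\[
\zeta=-\A\Theta-(\phi-\theta)m\ge-2\eta m\quad\text{in }\BB.
\]
A partition of unity extends the inequality $\zeta\ge-2\eta m$ to $D$. Now let $\eta\downarrow0$.
\end{proof}

\subsection{The penalized PDE problem}

For $K\ge1$ we seek $V^K,g^K\in\bigcap_{p<\infty}W^2_p(D)$, equal to $\psi$ and $h$ on $\partial D$, and a measurable intensity $\lambda^K$, such that almost everywhere
\begin{equation}\label{pen}
\begin{aligned}
&\A V^K-\N(g^K)+K(\psi-V^K)^+=0,\\
&\A g^K+\lambda^K(h-g^K)=0,\\
&K1_{\{V^K<\psi\}}\le\lambda^K\le K1_{\{V^K\le\psi\}}.
\end{aligned}
\end{equation}
The penalized PDE problem of \cite{LY26} corresponds to the choice $\lambda^K=K1_{\{V^K\le\psi\}}$, so our results apply to its solutions whenever they exist. In the notation \eqref{uvm},
\begin{equation}\label{selfzero}
m^K=\lambda^Kv^K,\qquad\zeta^K=K(u^K)^-=-\lambda^Ku^K,\qquad m^Ku^K+\zeta^Kv^K=0.
\end{equation}
Since $(-\A+\lambda^K)v^K=k$, the maximum principle gives $v^K\ge0$ and $m^K\ge0$. The next lemma therefore applies to penalized solutions as well as to relaxed solutions.

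\begin{lemma}\label{lem_mass}
Let $v\in\HH$ satisfy $v\ge0$ and $m=k+\A v\ge0$, and put $M=\int_Dk\,d\pi$. Then
\[
v\le C\dist(\cdot,\partial D),\qquad\cE(v,v)\le\ip{k}{v}\le C,\qquad\ip{m}{\varphi}\le M\|\varphi\|_\infty\quad(\varphi\in\HH).
\]
\end{lemma}

\begin{proof}
The maximum principle gives $v\le\bar v:=R_Dk$, and $\bar v$ is smooth and vanishes on $\partial D$. The second bound is the inequality $\ip{m}{v}\ge0$. The function $\chi_\epsilon=\min(\bar v/\epsilon,1)$ is a minimum of supersolutions, so $\cE(v,\chi_\epsilon)\ge0$ and $\ip{m}{\chi_\epsilon}\le M$. A compactly supported $\varphi\in\HH$ satisfies $\varphi\le\|\varphi\|_\infty\chi_\epsilon$ for small $\epsilon$. The third bound follows by approximation and truncation.
\end{proof}

In particular, all the functions $g$ under consideration take values in a fixed compact interval $I$. If $G_{yy}<0$, then $G_{yy}\le-\kappa<0$ on $I\times\bar D$. By \eqref{N} and Young's inequality there are then $C_0,c_0>0$ with
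\begin{equation}\label{Nupper}
\N(g)-\A\psi\le C_0-c_0|\nabla g|^2.
\end{equation}

\begin{lemma}\label{lem_pen}
Problem \eqref{pen} has a solution, and every solution satisfies $\|V^K\|_\infty\le C$. If $G_{yy}\le0$, then $\|(u^K)^-\|_{H^1}\le CK^{-1/2}$. If $G_{yy}<0$, then $0\le\zeta^K=K(u^K)^-\le C_0$.
\end{lemma}

\begin{proof}
{\bf Step 1: existence.} Let $\mathcal I=\{\lambda\in L^\infty(D):0\le\lambda\le K\}$, which is convex, compact and metrizable in the weak$^*$ topology. For $\lambda\in\mathcal I$ solve, with zero boundary values,
\[
(-\A+\lambda)v_\lambda=k,\qquad-\A u_\lambda-Ku_\lambda^-=\A\psi-\N(h+v_\lambda).
\]
By the $W^2_p$ estimate and uniqueness, $\lambda\mapsto v_\lambda$ is continuous into $C^1(\bar D)$. The function $s\mapsto-Ks^-$ is Lipschitz and nondecreasing. So $u_\lambda$ exists, is unique, lies in every $W^2_p$, and depends continuously on $\lambda$ in $C(\bar D)$. The correspondence
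\[
\lambda\mapsto\operatorname*{argmin}_{\lambda'\in\mathcal I}\int_D\lambda'u_\lambda\,d\pi
\]
thus has a closed graph and nonempty convex values. The Kakutani--Fan--Glicksberg theorem provides a fixed point, which solves \eqref{pen}.

{\bf Step 2: bounds.} We drop the index $K$. The function $\tilde f=V-G\diamond g$ equals $F$ on $\partial D$ and satisfies
\[
(-\A+\lambda)\tilde f=\lambda\big(\psi-G\diamond g+G_y(g,\cdot)v\big).
\]
The expression in parentheses on the right is bounded uniformly in $K$. By the maximum principle, so are $\tilde f$ and $V$.

If $G_{yy}\le0$, then $\N(g)\le C(1+|\nabla g|)$. Testing the first equation with $u^-$ and using Lemma \ref{lem_mass}, we get
\[
\cE(u^-,u^-)+K\|u^-\|_{L^2(\pi)}^2=\ip{\N(g)-\A\psi}{u^-}\le C\|u^-\|_{L^2(\pi)}.
\]
Hence $\cE(u^-,u^-)\le C/K$. If $G_{yy}<0$, then \eqref{Nupper} gives $-\A(u+C_0/K)\ge0$ on the open set $\{u<-C_0/K\}$. By the maximum principle this set is empty.
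\end{proof}

\section{Monotonicity and Convergence of Penalization}\label{sec_conv}

Subsection \ref{sub_mono} proves the identity on which the paper rests. Subsection \ref{sub_conv} applies it to the penalized problem, and Subsection \ref{sub_eq} returns to equilibria.

\subsection{The monotonicity identity}\label{sub_mono}

Given $g_1$ and $g_2$, define the Bregman divergences
\[
\Gamma_1=G\diamond g_1+G_y(g_1,\cdot)(g_2-g_1)-G\diamond g_2,\qquad
\Gamma_2=G\diamond g_2+G_y(g_2,\cdot)(g_1-g_2)-G\diamond g_1 .
\]
They are nonnegative when $G_{yy}\le0$.

\begin{lemma}\label{lem_mono}
Any two finite-energy pairs satisfy
\begin{equation}\label{mono}
\begin{aligned}
\ip{\zeta_1-\zeta_2}{v_1-v_2}+\ip{m_1-m_2}{u_1-u_2}&=\ip{\N(g_1)-\N(g_2)}{g_1-g_2}\\
&=\ip{m_1}{\Gamma_1}+\ip{m_2}{\Gamma_2}.
\end{aligned}
\end{equation}
If each pair is either a relaxed solution or a solution of \eqref{pen} for some $K$, then
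\begin{equation}\label{cross}
\ip{m_1}{u_2+\Gamma_1}+\ip{m_2}{u_1+\Gamma_2}+\ip{\zeta_1}{v_2}+\ip{\zeta_2}{v_1}=0.
\end{equation}
\end{lemma}

\begin{proof}
Put $w=g_1-g_2=v_1-v_2\in\HH$. Because $\cE$ is symmetric,
\[
\ip{\A(V_1-V_2)}{w}=-\cE(u_1-u_2,w)=\ip{m_1-m_2}{u_1-u_2}.
\]
This is the first equality in \eqref{mono}. The function $G\diamond g_1-G\diamond g_2$ belongs to $\HH$. Using \eqref{Nweak} and the symmetry once more,
\[
\ip{\N(g_1)-\N(g_2)}{w}=\ip{m_1-m_2}{G\diamond g_1-G\diamond g_2}-\ip{m_1}{G_y(g_1,\cdot)w}+\ip{m_2}{G_y(g_2,\cdot)w}.
\]
Collecting the terms in $m_1$ and in $m_2$ gives the second equality. Finally, $\ip{m_i}{u_i}+\ip{\zeta_i}{v_i}=0$ by \eqref{relaxed} or \eqref{selfzero}. Only the cross terms remain on the left of \eqref{mono}, and we obtain \eqref{cross}.
\end{proof}

For two relaxed solutions and concave $G$, every term of \eqref{cross} is nonnegative and must therefore vanish. For penalized solutions, the only negative contributions come from $u_1^-$ and $u_2^-$, which are small by Lemma \ref{lem_pen}.

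\subsection{Convergence of the penalized problem}\label{sub_conv}

\begin{theorem}\label{thm_conv}
Under Assumption \ref{ass}, suppose that $G_{yy}<0$. Then:\\
(a) For each $K\ge1$, exactly one pair $(V^K,g^K)$ solves \eqref{pen}. There is exactly one relaxed solution $(V,g)$.\\
(b) The function $g$ is Lipschitz on $\bar D$, and $V\in W^2_p(D)$ for all $p<\infty$. Moreover, $\A g=0$ in $\{V>\psi\}$, and $\max\{\A V-\N(g),\psi-V\}=0$ almost everywhere.\\
(c) $\|V^K-V\|_{H^1(D)}+\|g^K-g\|_{H^1(D)}\le CK^{-1/4}$.
\end{theorem}

\begin{proof}
{\bf Step 1: a stability estimate.} Take two pairs as in \eqref{cross}, and let $w=g_1-g_2$. We have $\Gamma_i\ge\frac\kappa2w^2$. By \eqref{cross} and Lemma \ref{lem_mass},
\begin{equation}\label{s1}
\tfrac\kappa2\ip{m_1+m_2}{w^2}\le\ip{m_1}{u_2^-}+\ip{m_2}{u_1^-}\le M\big(\|u_1^-\|_\infty+\|u_2^-\|_\infty\big).
\end{equation}
For every $\epsilon>0$ we have $|w|\le\min(|w|,\epsilon)+w^2/\epsilon$. Therefore
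\begin{equation}\label{s2}
\cE(w,w)=\ip{m_2-m_1}{w}\le\ip{m_1+m_2}{|w|}\le2M\epsilon+\epsilon^{-1}\ip{m_1+m_2}{w^2}.
\end{equation}
Optimizing in $\epsilon$ and using the Poincar\'e inequality, we find
\begin{equation}\label{s3}
\|g_1-g_2\|_{H^1}\le C\big(\|u_1^-\|_\infty+\|u_2^-\|_\infty\big)^{1/4}.
\end{equation}
Next, $\cE(u_1-u_2,u_1-u_2)=\ip{\zeta_1-\zeta_2-\N(g_1)+\N(g_2)}{u_1-u_2}$. Since $\zeta_i\ge0$ and $\ip{\zeta_i}{u_i}\le0$,
\begin{equation}\label{s4}
\cE(u_1-u_2,u_1-u_2)\le\ip{\zeta_1}{u_2^-}+\ip{\zeta_2}{u_1^-}+\int_D|\N(g_1)-\N(g_2)|\,|u_1-u_2|\,d\pi.
\end{equation}

{\bf Step 2: uniqueness.} Two relaxed solutions coincide by \eqref{s3} and \eqref{s4}. For two solutions of \eqref{pen} with the same $K$, the last line of \eqref{pen} shows that
\[
m_1u_2+\zeta_2v_1=(\lambda_1-\lambda_2)u_2v_1\ge0.
\]
The same holds with the indices exchanged. Then \eqref{cross} gives $\ip{m_1+m_2}{w^2}=0$, and \eqref{s2} gives $g_1=g_2$. The first equation of \eqref{pen} now determines $V^K$.

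{\bf Step 3: passage to the limit.} By Lemma \ref{lem_pen} and \eqref{s3},
\begin{equation}\label{cauchy}
\|g^K-g^{K'}\|_{H^1}\le CK^{-1/4}\qquad(K'\ge K).
\end{equation}
So $g^K$ converges in $H^1$ to some $g$. Since the $g^K$ are uniformly bounded, $\N(g^K)\to\N(g)$ in $L^1$. By \eqref{s4} and Lemma \ref{lem_pen}, $V^K$ converges in $H^1$ to a bounded function $V\ge\psi$. It follows that $m^K\to m$ in $H^{-1}$ and that $\zeta^K\to\zeta$ weakly$^*$ in $L^\infty$. Hence $v\ge0$, $m\ge0$ and $0\le\zeta\le C_0$.

Passing to the limit in \eqref{selfzero} gives $\ip{m}{u}+\ip{\zeta}{v}=0$, and both terms are nonnegative. Also $|\zeta^Ku^K|\le C_0^2/K$, so $\ip{\zeta}{u}=0$. Thus $(V,g)$ is a relaxed solution, and (a) is proved.

{\bf Step 4: regularity of the limit.} By \eqref{Nupper},
\begin{equation}\label{super}
-\A u=\zeta+\A\psi-\N(g)\ge c_0|\nabla g|^2-C_0.
\end{equation}
Let $Z$ be the set of points of $D$ such that the essential infimum of $u$ over every neighborhood is zero. It is relatively closed. Any $\varphi\in C_c^\infty(D\setminus Z)$ is bounded in modulus by a multiple of $u$. Since $m\ge0$ and $\ip{m}{u}=0$, we get $\A g=0$ in $D\setminus Z$.

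Let $x_0\in Z$, and suppose that the ball $\BB_{4R}(x_0)$ lies in $D$. The weak Harnack inequality \citep[Theorem 8.18]{GT01}, applied to $u\ge0$ with $-\A u\ge-C_0$, gives
\[
R^{-d}\int_{\BB_{2R}(x_0)}u\,dx\le C\Big(\operatorname*{ess\,inf}_{\BB_R(x_0)}u+R^2\Big)=CR^2.
\]
Test \eqref{super} with a cutoff $\varphi$ supported in $\BB_{2R}(x_0)$, equal to one on $\BB_R(x_0)$, and with $|\A\varphi|\le CR^{-2}$. This yields
\begin{equation}\label{morrey}
\int_{\BB_R(x_0)}|\nabla g|^2dx\le CR^d.
\end{equation}
By Lebesgue's differentiation theorem, $|\nabla g|\le C$ almost everywhere on $Z$.

Now let $x\in D\setminus Z$, $s=\dist(x,Z)$ and $s'=\dist(x,\partial D)$. If $s\le s'/10$, apply \eqref{morrey} with $R=2s$ at a point of $Z$ nearest to $x$. It shows that the mean of $|\nabla g|^2$ over $\BB_s(x)$ is at most $C$. On that ball $\A_0g=rg$ is bounded, so the Poincar\'e inequality and the interior gradient estimate give $|\nabla g(x)|\le C$. If $s>s'/10$, then $\A v=-k$ and $0\le v\le Cs'$ on $\BB_{s'/10}(x)$. The interior gradient estimate again gives $|\nabla g(x)|\le C$.

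Hence $g$ is Lipschitz. Then $\N(g)$ and $\A u$ are bounded, so $u\in W^2_p(D)$ for all $p<\infty$. In particular $u$ is continuous and $D\setminus Z=\{u>0\}$. Since $\zeta u=0$ almost everywhere, (b) follows.

{\bf Step 5: the rate.} Let $w=g^K-g$. By \eqref{cauchy}, $\|w\|_{H^1}\le CK^{-1/4}$. As $\nabla g$ is bounded, \eqref{N} gives
\[
|\N(g^K)-\N(g)|\le C\big(|\nabla w|^2+|\nabla w|+|w|\big).
\]
Insert this in \eqref{s4} and recall that $u^K-u$ is uniformly bounded. We obtain
\[
\|u^K-u\|_{H^1}^2\le CK^{-1}+C\|w\|_{H^1}^2+C\|w\|_{H^1}\|u^K-u\|_{L^2},
\]
and (c) follows from Young's inequality.
\end{proof}

\subsection{Uniqueness and existence of equilibria}\label{sub_eq}

Under a pure strategy, stopping occurs only where $g=h$. The extent to which the penalized solution departs from this is measured by
\[
\Lambda_K=\int_D\lambda^K(g^K-h)^2\,d\pi=\ip{k}{v^K}-\cE(v^K,v^K).
\]

\begin{theorem}\label{thm_main}
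Under Assumption \ref{ass}, suppose that $G_{yy}<0$, and let $(V,g)$ be the limit in Theorem \ref{thm_conv}. There is a number $\Lambda\ge0$ with $|\Lambda_K-\Lambda|\le CK^{-1/4}$, and the following are equivalent:\\
(a) there is an equilibrium in the wide sense;\\
(b) the extended HJB variational inequality \eqref{vi} has a solution;\\
(c) $\Lambda=0$.\\
In that case $W^*=\{g>h\}$ is the only equilibrium in the wide sense, $(V,g,W^*)$ is the only solution of \eqref{vi}, and $V=J(\cdot;\tau^{W^*})$.

If, in addition to (c), $g$ has one-sided derivatives in all directions at each point of $D\cap\partial W^*$, then $W^*$ is an equilibrium. This additional condition always holds for $d=1$. It also holds if $W^*$ has a $C^{1,\alpha}$ boundary in $D$.
\end{theorem}

\begin{proof}
Let $\Lambda=\ip{m}{v}=\ip{k}{v}-\cE(v,v)\ge0$. The estimate for $\Lambda_K$ follows from Theorem \ref{thm_conv}(c).

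{\bf Step 1: (a) implies (b), (b) implies (c), and uniqueness.} The first implication is Proposition \ref{prop_nec}. By Lemma \ref{lem_pure}, a solution of \eqref{vi} is a relaxed solution, so it equals $(V,g)$. The same lemma gives $W=\{v>0\}=W^*$, $V=J(\cdot;\tau^{W^*})$ and $\Lambda=0$.

{\bf Step 2: (c) implies (b).} Every $\varphi\in C_c^\infty(W^*)$ is bounded in modulus by a multiple of $v$. Since $\ip{m}{v}=\ip{\zeta}{v}=0$, both $m$ and $\zeta$ vanish in $W^*$. It remains to show that $u=0$ on $D\setminus W^*$. If $u(x)>0$, then $\A v=-k<0$ near $x$ by Theorem \ref{thm_conv}(b). This is impossible at an interior zero of the nonnegative function $v$. Hence $x\in W^*$.

{\bf Step 3: (b) implies (a).} Condition \eqref{E1} is part of \eqref{vi}. Let $f$ and $\ell$ be as in Lemma \ref{lem_pure} for $W=W^*$. By \eqref{zeta}, $\A\ell=Tv-b-\zeta$ is bounded, so $\ell\in W^2_p(D)$ for all $p<\infty$. Fix $x\in D\setminus W^*$, so that $v(x)=\ell(x)=0$. From \eqref{delay} and concavity,
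\begin{align*}
J(x;\tau^{W^*}_t)-\psi(x)&\le(P_tf-f)(x)+\phi(x)(P_tg-g)(x)\\
&=tb(x)+P_t\ell(x)-P_t\big[(\phi-\phi(x))v\big](x)+o(t).
\end{align*}
We apply the It\^o--Krylov formula to $\ell$ and use $\zeta\ge0$. The terms in $b$ cancel up to $o(t)$, leaving
\begin{equation}\label{gain}
J(x;\tau^{W^*}_t)-\psi(x)\le\E_x\int_0^{t\wedge\tau^D}e^{-rs}Tv(X_s)\,ds-P_t\big[(\phi-\phi(x))v\big](x)+o(t).
\end{equation}

Extend $v$ by zero to a Lipschitz function on $\R^d$. Put $Y_t=x+\sigma(x)B_t$ and
\[
q(t)=\E\big[a(x)\nabla\phi(x)\cdot\nabla v(Y_t)\big],\qquad\bar q(t)=\frac1t\int_0^tq(s)\,ds .
\]
Both functions are bounded and continuous for $t>0$. The total variation distance between the laws of $X_t$ and $Y_t$ tends to zero with $t$, by the parametrix expansion of the transition density \citep[Chapter 1]{Fri64}. So the first term on the right of \eqref{gain} equals $t\bar q(t)+o(t)$. For the second term, we use $\E|X_t-Y_t|^2=O(t^2)$, the Lipschitz property and $v(x)=0$, and then Gaussian integration by parts:
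\begin{equation}\label{stein}
P_t\big[(\phi-\phi(x))v\big](x)=\E\big[\nabla\phi(x)\cdot(Y_t-x)\,v(Y_t)\big]+o(t)=tq(t)+o(t).
\end{equation}
Consequently,
\begin{equation}\label{gain2}
\frac{J(x;\tau^{W^*}_t)-\psi(x)}t\le\bar q(t)-q(t)+o(1)=-t\bar q\,'(t)+o(1).
\end{equation}
If $-t\bar q\,'(t)\ge\epsilon>0$ for all small $t$, then $\bar q$ would be unbounded near zero. So the lower limit of the left side of \eqref{gain2} is at most zero, which proves (a).

{\bf Step 4: the usual equilibrium condition.} The integration by parts in \eqref{stein} can be written as
\[
q(t)=\E\Big[\nabla\phi(x)\cdot\sigma(x)B_1\;\frac{v(x+\sqrt t\,\sigma(x)B_1)}{\sqrt t}\Big].
\]
If $v$ has one-sided directional derivatives at $x$, then $q(0+)$ exists by dominated convergence. In that case $\bar q(t)-q(t)\to0$, and \eqref{gain2} gives \eqref{E2}. These derivatives exist trivially when $x\notin\partial W^*$. For $d=1$, the inequality $\A g\ge0$ shows that $g'$ is locally of bounded variation, so it has one-sided limits. If $W^*$ has a $C^{1,\alpha}$ boundary near $x$, then $v$ is $C^1$ up to that boundary from inside $W^*$ and vanishes outside. The derivatives exist in both cases.
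\end{proof}

\begin{remark}
For $d\ge2$ we do not know whether $\Lambda=0$ alone implies \eqref{E2} at every singular point of the free boundary. This does not affect the uniqueness statement, or the fact that $\Lambda>0$ rules out every equilibrium.
\end{remark}

\section{Discussions and Extensions}\label{sec_ext}

We now assume only that $G_{yy}\le0$. This covers $G(y,z)=\phi(z)y$, where the time-inconsistency comes from the initial state alone. It also covers time-consistent problems, in which ties can produce several optimal regions. For this reason uniqueness is stated in feedback form, and we add a small waiting cost to the penalized problem to break ties.

\begin{theorem}\label{thm_weak}
Under Assumption \ref{ass}, suppose that $G_{yy}\le0$ and that \eqref{vi} has a solution $(V,g,W)$ in feedback form. Then:\\
(a) It is the only solution in feedback form, and every equilibrium in the wide sense contains $W$.\\
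(b) Let $\delta_K\in(0,1]$ satisfy $\delta_K\to0$ and $\sqrt K\delta_K\to\infty$. Let $(V^K,g^K)$ be any solutions of \eqref{pen} with the term $-\delta_Kk$ added to the left side of the first equation. Such solutions exist, and $(V^K,g^K)\to(V,g)$ in $H^1(D)$.
\end{theorem}

\begin{proof}
{\bf Step 1: a comparison.} Suppose that $v'\in H^1_0(D)$ satisfies $v'\ge0$, $m'=k+\A v'\ge0$ and $\ip{m'}{u}=0$. As $u$ is continuous and positive in $W$, the functional $m'$ vanishes on $C_c^\infty(W)$, and hence on $H^1_0(W)$. The function $(v-v')^+\le v$ lies in $H^1_0(W)$. Therefore
\[
\cE\big(v-v',(v-v')^+\big)=\ip{m'-m}{(v-v')^+}=0,
\]
and $v'\ge v$.

By \eqref{cross}, this applies to any other solution $(V',g',W')$ of \eqref{vi}. It gives $W'=\{v'>0\}\supset W$. If both solutions are in feedback form, the inclusion holds in both directions. Together with Lemma \ref{lem_pure} and Proposition \ref{prop_nec}, this proves (a).

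{\bf Step 2: convergence.} The modified problem says that $(V^K-\delta_Kh,g^K)$ solves \eqref{pen} for the reward $G(y,z)-\delta_Ky$. This change of reward leaves $\N$ and $u^K$ unchanged. So solutions exist, and the bounds of Lemma \ref{lem_pen} for $G_{yy}\le0$ hold uniformly in $K$.

For the original reward, we now have $\zeta^K=K(u^K)^--\delta_Kk$. Apply \eqref{mono} to $(V^K,g^K)$ and $(V,g)$, and discard the terms with a favorable sign:
\[
\ip{m^K}{u}+\delta_K\ip{k}{v^K-v}\le\ip{m}{(u^K)^-}\le CK^{-1/2}.
\]
Let $v'$ be a weak limit point of $v^K$ in $H^1_0$, and let $m'=k+\A v'$. The inequality gives $\ip{m'}{u}=0$, so $v'\ge v$ by Step 1. After division by $\delta_K$ it also gives $\ip{k}{v'-v}\le0$. Hence $v'=v$. The convergence is strong, because
\[
\limsup_{K\to\infty}\cE(v^K,v^K)\le\ip{k}{v}=\cE(v,v).
\]
Thus $\N(g^K)\to\N(g)$ in $L^1$. As in \eqref{s4},
\[
\cE(u^K-u,u^K-u)\le\ip{\zeta}{(u^K)^-}+C\delta_K+C\|\N(g^K)-\N(g)\|_{L^1}.
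\]
The right side tends to zero, since $\zeta\in H^{-1}$ by Lemma \ref{lem_pure}.
\end{proof}

In classical optimal stopping, the value function is the smallest superharmonic majorant of the reward and so solves a linear program. A version of this fact holds for equilibria. Consider the problem
\begin{equation}\label{LP}
\begin{aligned}
&\text{minimize}&&\int_D(k\ell-bv)\,d\pi\quad\text{over }\ell,v\in H^1_0(D)\\
&\text{subject to}&&\ell\ge0,\quad v\ge0,\quad-\A v\le k,\quad-\A\ell+Tv\ge b.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm_LP}
Under Assumption \ref{ass}, suppose that $G_{yy}\le0$ and that $W$ is an equilibrium in the wide sense. Then the pair $(\ell,v)$ of Lemma \ref{lem_pure} is a minimizer of \eqref{LP}, with value zero. If moreover $G_{yy}<0$, or if $J(\cdot;\tau^W)>\psi$ on $W$, then $v\le v'$ for every minimizer $(\ell',v')$.
\end{theorem}

\begin{proof}
Integration by parts gives
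\[
\ip{Tv}{v}=\int_D\Big(\tfrac12a\nabla\phi\cdot\nabla(v^2)+v^2\A_0\phi\Big)d\pi=0,\qquad v\in H^1_0(D).
\]
For a feasible pair put $m=k+\A v$ and $\zeta=-\A\ell+Tv-b$. By the symmetry of $\cE$, the objective equals $\ip{m}{\ell}+\ip{\zeta}{v}$, which is nonnegative.

For the equilibrium, concavity gives $\ell-u=G\diamond h+\phi v-G\diamond g\ge0$. By Proposition \ref{prop_nec} and \eqref{zeta}, the pair $(\ell,v)$ is feasible. By Lemma \ref{lem_pure}, its objective is zero.

Under either additional condition, $\ell>0$ in $W$. The midpoint of $(\ell,v)$ and another minimizer $(\ell',v')$ also has objective zero. Expanding its objective into nonnegative terms gives $\ip{m'}{\ell}=0$. Step 1 of the previous proof, with $\ell$ in place of $u$, then yields $v'\ge v$.
\end{proof}

\begin{remark}
The proof uses the equilibrium property only through \eqref{vi}, so the theorem also holds for solutions of \eqref{vi}. If $\phi$ is constant, then $T=0$ and \eqref{LP} splits into the superharmonic majorant problem and its dual. Time-inconsistency couples the two through the skew-symmetric operator $T$, which produces a self-dual program of the kind studied in finite dimensions by \cite{GolT56}. The program depends on $G$ only through $\phi$. Hence, among rewards with $G_{yy}<0$ and a given $\phi$, changing the curvature may destroy the equilibrium but cannot move it.
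\end{remark}

\section{Examples}\label{sec_ex}

The first example is solved explicitly in every dimension. The second shows the role of the assumptions.

\subsection{Convex cost of the expected duration}

Let $X$ be a standard Brownian motion and $r=0$. For $\gamma>0$ and $\beta\in\R^d$ with $|\beta|\le d/(d+1)$, consider
\[
J(x;\tau)=\E_x\int_0^\tau\big(1-|X_t|^2-\beta\cdot(X_t-x)\big)dt-\frac\gamma2(\E_x\tau)^2.
\]
This is \eqref{obj} with $h=|x|^2/d$, a smooth $F$ satisfying $\A F=1-|x|^2-\beta\cdot x$, and
\[
G(y,z)=(\beta\cdot z)(y-h(z))-\tfrac\gamma2(y-h(z))^2-F(z).
\]
Here $k=1$, $\psi=0$, $\phi=\beta\cdot x$, $b=1-|x|^2$ and $Tv=\beta\cdot\nabla v$. Put
\[
x_*=\frac\beta d,\qquad R^2=\frac{d+2}d\big(1-|x_*|^2\big),\qquad\gamma_*=\frac{d^2}{d+2},\qquad W^*=\BB_R(x_*).
\]
Let $D$ be any bounded smooth domain containing the closure of $W^*$.

We also compare with the penalized control problem of \cite{LY26}. In its extended HJB system, $f^K$ and $g^K$ are the payoffs from stopping with an intensity $\lambda^K\in[0,K]$, the value is $V^K=f^K+G\diamond g^K$, and
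\begin{equation}\label{control}
\lambda^K=K\quad\text{wherever}\quad f^K-F+G_y(g^K,\cdot)(g^K-h)<0.
\end{equation}

\begin{proposition}\label{prop_ball}
(a) If $\gamma\le\gamma_*$, then $W^*$ is the unique equilibrium, and the solutions of \eqref{pen} converge to its payoffs $(V,g)$. If $\gamma>\gamma_*$, there is no equilibrium, even in the wide sense.\\
(b) If $\gamma_*/2<\gamma\le\gamma_*$, no sequence of solutions of the penalized control problem with $K\to\infty$ converges in measure to $(V,g)$.\\
(c) If $\gamma<\gamma_*$, the solutions of \eqref{pen} satisfy $\|g^K-g\|_{H^1}\ge cK^{-1/4}$ for large $K$.
\end{proposition}

\begin{proof}
(a) For the region $W^*$ we have $v=(R^2-|x-x_*|^2)^+/d$. In $W^*$,
\[
\A\big(\tfrac{\gamma_*}2v^2\big)=|x-x_*|^2-\tfrac d{d+2}R^2=Tv-b.
\]
The function $\ell$ solves the same Dirichlet problem, by \eqref{zeta}. So $\ell=\frac{\gamma_*}2v^2$, which is $C^1$ across $\partial W^*$. It follows that
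\[
u=\tfrac12(\gamma_*-\gamma)v^2,\qquad\zeta=(|x|^2-1)1_{D\setminus W^*}.
\]
The bound on $|\beta|$ is equivalent to $1+|x_*|\le R$. Hence $W^*$ contains the unit ball, and $\zeta\ge0$. For $\gamma\le\gamma_*$ we have thus found a solution of \eqref{vi} with a smooth boundary, and Theorems \ref{thm_conv} and \ref{thm_main} apply.

The program \eqref{LP} does not depend on $\gamma$. By Theorem \ref{thm_LP}, an equilibrium in the wide sense for any $\gamma>0$ has the same $v$ as the equilibrium for $\gamma_*$, so it must be $W^*$. For $\gamma>\gamma_*$ this region violates \eqref{E1}.

(b) Along such a sequence, the expression in \eqref{control} would converge in measure to $\ell-\gamma v^2=(\gamma_*/2-\gamma)v^2$, which is negative in $W^*$. Then $\lambda^K=K$ and $v^K\ge c$ on sets whose measure is bounded below. This contradicts the bound $\int_D\lambda^Kv^Kd\pi\le M$ from Lemma \ref{lem_mass}.

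(c) By \eqref{cross} and Lemma \ref{lem_pen}, $\ip{m^K}{u+\frac\gamma2(v^K-v)^2}\le C/K$. Since $u$ is a positive multiple of $v^2$, we get $\ip{m^K}{(v^K)^2}\le C/K$. The Cauchy--Schwarz inequality then gives $\Lambda_K\le CK^{-1/2}$. As $\|\A g^K\|^2_{L^2(\pi)}\le K\Lambda_K$, we conclude that $\|v^K\|_{H^2}\le CK^{1/4}$.

Let $U$ be a neighborhood of the closure of $W^*$ that is compactly contained in $D$. The gradient of $v$ jumps across $\partial W^*$, so for small $\xi\in\R^d$,
\[
c|\xi|^{1/2}\le\|\nabla v(\cdot+\xi)-\nabla v\|_{L^2(U)}\le2\|g^K-g\|_{H^1}+C|\xi|K^{1/4}.
\]
Choose $|\xi|=\epsilon K^{-1/2}$ with $\epsilon$ small and fixed.
\end{proof}

The jump of $\nabla g$ also shows that the Lipschitz regularity in Theorem \ref{thm_conv} cannot be improved to $C^1$. In particular, the auxiliary functions $g^K$ do not converge in $W^2_{p,loc}$ in this example.

\subsection{Failure of uniqueness}

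\begin{proposition}\label{prop_sharp}
Let $r=0$, let $X$ satisfy Assumption \ref{ass}, and let $G=G(y)$ be smooth and not concave. Then there are $F$ and $h$ satisfying Assumption \ref{ass} for which both $\emptyset$ and $D$ are equilibria, and both give solutions of \eqref{vi} in feedback form.
\end{proposition}

\begin{proof}
Choose $y_0$ with $G''(y_0)>0$, and put $\omega(x)=\E_x\tau^D$. Let $h=y_0-\epsilon\omega$, with $\epsilon>0$ so small that $G''(h)>0$ on $\bar D$. Then $k=\epsilon$. For $\eta>0$, let $F$ be a smooth solution of $\A F=-\epsilon G'(h)-\eta$, so that $b=-\eta$.

For $W=\emptyset$, the quotient in \eqref{E2} tends to $-\eta$, and $V=\psi$. For $W=D$, condition \eqref{E2} is void and $g\equiv y_0$. Moreover, $u=0$ on $\partial D$ and
\[
-\A u=\A\psi=\tfrac12G''(h)\,a\nabla h\cdot\nabla h-\eta.
\]
The first term on the right is nonnegative and not identically zero. By the strong maximum principle and Hopf's lemma, $u\ge(c-\eta)\omega$ with $c>0$ independent of $\eta$. So $u>0$ in $D$ when $\eta<c$. Proposition \ref{prop_nec} completes the proof.
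\end{proof}

\begin{remark}
The sign condition on $k$ cannot be dropped from Theorem \ref{thm_weak} either. Take Brownian motion on $D=(-1,1)$ with $r=0$, $F=x^4/6$, $h=-x^3/3$ and $G(y,z)=zy$. Then $k=-x$ and $b=0$, so $\emptyset$ is an equilibrium. So is $D$, because $J(x;\tau^D)-\psi(x)=(1-x^2)^2/6>0$.
\end{remark}

\end{document}
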